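# A Patch Growing Scheme for Hypergraph Matching: Global Guarantees in Near-Linear Time for Well-Spread Templates and Linearly Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Third order matching is used to find correspondences under unknown rotation and scale in the presence of noise and outliers. Its affinity tensor is very large, and the usual solvers guarantee at most monotonic ascent. We give randomized algorithms with global guarantees that never form the tensor.

We assume that the $n_1$ template points are well spread in a square. The $n_2\ge n_1$ planar target points are arbitrary. We approximate the largest one-to-one matching that a similarity explains within a given tolerance, losing $\varepsilon n_1$ pairs and a factor $1+\varepsilon$ in the tolerance. Up to factors polynomial in $1/\varepsilon$ and in logarithms, the time is $n_2^2/n_1$ for every noise level. This is near-linear for linearly many outliers, where the earlier worst case bounds known to us are at least quadratic. If the tolerance is at least the typical spacing of the template, the time is near-linear for any number of outliers.

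For fixed $\varepsilon$, large templates and every sufficiently narrow kernel, we obtain the same time bound for the full third order score with signed angle features. If the normalized optimum over all matchings is $s$, we reach $\max\{s^{3/2},\,s-(1-\sqrt s)^3\}-\varepsilon$.

Both results rest on one theorem: the values of a local objective on the four-dimensional similarity group are represented by a list of near-linear length, which can be found in near-linear time.

## 1. Introduction

Distances change under scaling, while the angles of a triangle do not. This is a main reason for passing from graphs to hypergraphs in the correspondence problem. Duchenne et al. [7] maximize the resulting third order score by a power method, and Lee et al. [18] use reweighted random walks. Nguyen, Gautier and Hein [19] introduced tensor block coordinate ascent and proved that it increases the score monotonically on the set of assignments; see also [20]. In their synthetic benchmark a planar template is perturbed, rescaled and hidden among outliers.

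Two questions remain. How good is the output compared with the global optimum? And must one pay for scale invariance with a large tensor?

Among methods with global guarantees, Arora, Frieze and Kaplan [2] approximate dense assignment problems additively in quasi-polynomial time. Dahan et al. [6] obtain polynomial time for quadratic problems of bounded VC dimension. In both cases the exponent grows as the error decreases.

Geometric methods search for the transformation instead. For translations, Cardoze and Schulman [4] solve approximate point pattern matching in near-linear time, while their bound for planar rigid motions is quadratic. Fischer [8] gives deterministic versions, and Indyk et al. [14] give bounds for rigid motions that depend on the diameter. For similarities, alignment of pairs of points [1, 9, 15] examines quadratically many maps. For images, Korman et al. [16] are much faster when the template is smooth.

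Near-linear time is known under assumptions on the data. Van Wamelen et al. [23] match random point sets by extending a local match. Stewart et al. [21] grow a registration from a small region, and Horev et al. [13] detect long edges in random noise from narrow strips. On general inputs, repeated structure and clutter may let too many local matches survive.

In this paper we show that local growth can be made efficient for every target set. A candidate is tested by how much its value changes under blurring, rather than by the value itself. A second moment bound shows that only near-linearly many candidates pass this test at each patch size. The candidates that pass determine the whole objective up to a small error (Theorem 4.2). This has three consequences.

1. For a well-spread template, the largest one-to-one consensus under similarities or rigid motions can be approximated, with additive error and slightly enlarged tolerance, in time $\tilde O(n_2^2/n_1)$ per octave of scales (Theorem 5.3).
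2. For large well-spread templates and narrow kernels, the same time suffices for the third order score with signed angles, measured against the optimum over all matchings (Theorem 5.4). If the normalized optimum is at least $1/2$, we obtain $94\%$ of it, up to an additive $\varepsilon$.
3. For arbitrary images and a Lipschitz pixel cost, template matching under translation, rotation and bounded zoom can be solved to additive error $\varepsilon$ in near-linear time (Corollary 4.3).

The results are theoretical. The hidden factors are large, especially in Theorem 5.4, and we report no experiments.

## 2. Matching Formulation

We identify the plane with $\mathbb C$. The template is a set $P\subset[0,1]^2$ of $n_1$ points. The target is a set $Q\subset\mathbb C$ of $n_2\ge n_1$ points. A *partial matching* is an injective map $\pi$ from a subset of $P$ to $Q$, and $M$ is the set of those defined on all of $P$.

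For distinct points we use the signed angle features
$$f(z_1,z_2,z_3)=\Big(\operatorname{sgn}\tfrac{z_3-z_1}{z_2-z_1},\ \operatorname{sgn}\tfrac{z_1-z_2}{z_3-z_2},\ \operatorname{sgn}\tfrac{z_2-z_3}{z_1-z_3}\Big),\qquad \operatorname{sgn}z=z/|z|.$$
With the Gaussian affinity of [7, 19], the normalized third order score is
$$s(\pi)=\frac1{n_1^3}\sum_{p_1,p_2,p_3}\exp\big(-\gamma\|f(p_1,p_2,p_3)-f(\pi p_1,\pi p_2,\pi p_3)\|^2\big).\tag{1}$$
The sum runs over all ordered triples of distinct points in the domain of $\pi$. Each summand is symmetric in the three points. Extending a partial matching to an element of $M$ cannot decrease its score.

A *similarity* is a map $g(z)=az+b$, and $|a|$ is its *scale*. A partial matching is *$\sigma$-aligned by $g$* if $|g^{-1}(\pi p)-p|\le\sigma$ on its domain. Noise is thus measured in the units of the template.

**Definition 2.1.** The template is *$B$-spread* if every closed axis-parallel square of side $n_1^{-1/2}$ contains at most $B$ of its points.

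A square of side $t\ge n_1^{-1/2}$ then contains at most $4Bt^2n_1$ points. A Gaussian sample as in [19], rescaled to the unit square, is $O(\log n_1)$-spread with high probability. We assume nothing about $Q$.

We count real arithmetic, rounding, elementary functions and random sampling at unit cost. Throughout, $0<\varepsilon\le1$, and $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polynomial in $B$, $1/\varepsilon$, the parameters $K,\Lambda,1/\beta$ introduced below, and the logarithms of the sizes and time bounds involved. "With high probability" means that the failure probability can be made smaller than any prescribed number, at a cost polylogarithmic in its inverse.

## 3. Mathematical Foundations for the Patch Growing Scheme

We first show that the score of any matching comes from a few aligned parts. We then bound the volume of the similarities at which blurring has a visible effect.

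### 3.1 From Triangles to Similarities

Define the increasing continuous function
$$\psi(s)=\max\{s^{3/2},\ s-(1-\sqrt s)^3\},\qquad 0\le s\le1 .$$

**Lemma 3.1.** *For all $B,\varepsilon$ there are $\Gamma,\rho,C_0>0$ with the following property. Let $P$ be $B$-spread, let $n_1,\gamma\ge C_0$, and let $\pi\in M$ satisfy $\psi(s(\pi))>\varepsilon$. Then some restriction $\pi'$ of $\pi$ is $\Gamma\gamma^{-1/2}$-aligned by a similarity $g$ and satisfies*
$$s(\pi')\ge\psi(s(\pi))-\varepsilon .$$
*Moreover, $g$ maps two template points at distance at least $\rho$ to two points of $Q$.*

**Proof.** Fix a small $\xi\in(0,1/16]$. Put $\delta=\gamma^{-1/2}$, and write $s(U)=s(\pi|_U)$ for $U\subseteq P$.

Within the unit square, a strip of width $2\rho$ is covered by $O(1/\rho)$ squares of side $\rho$. For $\rho=c\xi/B$ and large $n_1$, every such strip therefore contains at most $\xi n_1/6$ template points.

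Call a triple *good* if its points are distinct, all its altitudes are at least $\rho$, and its summand in (1) is at least $\xi$. The other triples contribute at most $2\xi$ to (1).

For a good triple let $\zeta=(p_3-p_1)/(p_2-p_1)$ and $q_i=\pi p_i$. The point $\zeta$ is the intersection of a line through $0$ and a line through $1$, whose directions are given by the first two features. The sine of the angle between these lines is at least $\rho/\sqrt2$. The features of the two triangles differ by at most $\delta\sqrt{\ln(1/\xi)}$. Hence there is $C_1=C_1(B,\xi)$ such that, for small $\delta$,
$$|q_3-(1-\zeta)q_1-\zeta q_2|\le C_1\delta\,|q_2-q_1|.\tag{2}$$
We take $\gamma$ so large that also $2C_1\delta\le\rho/8$.

*Removing one part.* Suppose $s(U)\ge\sqrt\xi$. By averaging, some pair of points in $U$ forms good triples with at least $(s(U)-2\xi)n_1\ge\sqrt\xi\,n_1/2$ points of $U$. Let $g$ be the similarity that agrees with $\pi$ on this pair, and put $u(p)=g^{-1}(\pi p)-p$. Writing $u_i=u(p_i)$, inequality (2) gives, for every good triple,
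$$|u_3-(1-\zeta)u_1-\zeta u_2|\le C_1\delta\,(2+|u_1|+|u_2|).\tag{3}$$

Let $I(t)=\{p\in U:|u(p)|\le t\delta\}$. Applying (3) to the chosen pair shows that $|I(2C_1)|\ge\sqrt\xi\,n_1/2$. Put $D=16/\rho$. For some $t=2C_1D^i$ with $0\le i<\lceil1/\xi\rceil$, the set $I(Dt)\setminus I(t)$ has at most $\xi n_1$ points. Let
$$I=I(t),\qquad O=U\setminus I(Dt).$$
We bound the number of good triples in $I\cup O$ that meet both sets.

If $p_1,p_2\in I$, then $|\zeta|,|1-\zeta|\le\sqrt2/\rho$ and (3) give $|u_3|\le(3/\rho+2)t\delta$. Thus $p_3\notin O$.

Now fix $p_1,p_2\in O$. Let $e$ be the complex affine function with $e(p_1)=u_1$ and $e(p_2)=u_2$, and let $h=\max(|u_1|,|u_2|)>Dt\delta$. If $p_3\in I$ completes a good triple, then (3) gives
$$|e(p_3)|\le t\delta+2C_1\delta+2C_1\delta h\le(2/D+\rho/8)h=\rho h/4 .$$
The slope of $e$ then has modulus at least $(h-h/4)/\sqrt2\ge h/2$. So $p_3$ lies within $\rho/2$ of the zero of $e$, which leaves at most $\xi n_1/6$ choices.

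The triples that are not good contribute at most $2\xi$. Those meeting $I(Dt)\setminus I(t)$ contribute at most $3\xi$, and the mixed good triples at most $\xi$. Hence
$$s(U)\le s(I)+s(O)+6\xi .$$

*Iteration.* Start with $U=P$, and replace $U$ by $O$ as long as $s(U)\ge\sqrt\xi$. There are at most $2/\sqrt\xi$ rounds. They give disjoint sets $I_j$ on each of which $\pi$ is $\Gamma\delta$-aligned, where $\Gamma=2C_1D^{\lceil1/\xi\rceil}$. These sets satisfy
$$s':=\sum_j s(I_j)\ge s(\pi)-13\sqrt\xi .$$
Let $y_j=s(I_j)^{1/3}\le|I_j|/n_1$ and $y=\max_jy_j$. Since $\sum_j y_j\le1$, we have $s'\le y^2$ and $s'\le y^3+(1-y)^3$. Together these imply $y^3\ge\psi(s')$. By uniform continuity of $\psi$, a sufficiently small $\xi$ proves the lemma. ∎

### 3.2 Blurred Objectives and a Second Moment Bound

Let $N=2^L$. A *site set* $X\subset[0,N)^2$ contains exactly one point of each half-open unit grid square. For affine maps we use the norm $\|g\|=\max_{z\in[0,N]^2}|g(z)|$. It is within absolute constant factors of $N|a|+|b|$.

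For $A\subset\mathbb C$ let $G_A=\{z\mapsto az+b: a\in A,\ b\in\mathbb C\}$. From now on, $A$ is a closed axis-parallel unit square in arbitrary position.

Let $w:X\times\mathbb C\to[0,1]$ be measurable. We think of $w(x,y)$ as the reward for sending $x$ to $y$. With $Z$ uniform on the unit disc, define
$$w_\lambda(x,y)=\mathbb E\,w(x,y-\lambda Z),\qquad J_\lambda(g)=\frac1{N^2}\sum_{x\in X}w_\lambda(x,g(x)),\qquad J=J_0 .$$
Moving a disc of radius $\lambda$ by a distance $d$ uncovers an area of at most $2\lambda d$. So $w_\lambda(x,\cdot)$ is $1/\lambda$-Lipschitz, and
$$|J_\lambda(g)-J_\lambda(g')|\le\|g-g'\|/\lambda.\tag{4}$$

Fix $\lambda>0$ and put $v=w_\lambda-w_{2\lambda}$. A *patch* is a dyadic subsquare $T$ of $[0,N)^2$ of side $r\ge1$. We write
$$E_T(g)=\frac1{r^2}\sum_{x\in X\cap T}v(x,g(x)).$$

**Lemma 3.2.** *Suppose that each $w(x,\cdot)$ vanishes outside a set of area at most $\Omega$. Then every patch of side $r$ satisfies*
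$$\int_A\int_{\mathbb C}E_T(g)^2\,db\,da\ \le\ C\,\Omega\,\min\Big\{1,\ \frac{1+\lambda^2\log_2 2N}{r^2}\Big\}.$$

**Proof.** Let $\chi\ge0$ be a translate of a fixed smooth compactly supported function, chosen so that $\chi\ge1$ on $A$. We integrate over all $a$ with weight $\chi$ and expand the square. With $d=x'-x$ and the substitution $y=g(x)$, the term belonging to $x,x'$ is
$$\frac1{r^4}\int v(x,y)\Big[\int\chi(a)\,v(x',y+ad)\,da\Big]dy .$$
The bracket is at most $\|\chi\|_1$ in modulus. For $d\ne0$, a translation of $a$ shows that it equals
$$\int w(x',y+ad)\ \mathbb E\big[\chi(a+\lambda Z/d)-\chi(a+2\lambda Z/d)\big]\,da .$$
Since $\mathbb EZ=0$, Taylor's formula gives $\|\mathbb E\chi(\cdot+tZ)-\chi\|_1\le C|t|^2$ for all $t\in\mathbb C$. The bracket is therefore at most $C\min\{1,\lambda^2/|d|^2\}$ in modulus. We also have $\int|v(x,y)|\,dy\le2\Omega$.

For fixed $x$, there are $O(1)$ sites with $|d|\le1$ and $O(4^i)$ sites with $2^i<|d|\le2^{i+1}$. Hence
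$$\sum_{x'\in X\cap T}\min\{1,\lambda^2/|d|^2\}\le C\min\{r^2,\ 1+\lambda^2\log_22N\}.$$
Summing over the $r^2$ choices of $x$ gives the claim. ∎

**Discussion:** On a patch of side $r$, the coefficient $a$ has to be known to precision proportional to $1/r$. This multiplies the number of candidates by $r^2$. Lemma 3.2 divides the volume of those with large $|E_T|$ by the same factor, up to a logarithm. This cancellation gives the near-linear running time.

The proof uses that a similarity moves two points independently, as in the second moment bound for incidences between points and lines [22]. Comparing counts at consecutive amounts of blur is the high–low method of Guth, Solomon and Wang [11], in the form used by Cohen, Pohoata and Zakharov [5]. Pruning a search tree by an energy bound is the idea of Goldreich and Levin [10] and of Kushilevitz and Mansour [17].

## 4. Patch Growing on the Similarity Group

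### 4.1 Listing the Similarities That Are Sensitive to Blur

Call $g$ *$(\lambda,\beta)$-sensitive* if $|J_\lambda(g)-J_{2\lambda}(g)|\ge\beta$, where $0<\beta\le1$. Let $\tau$ be the power of two in $(\beta\lambda/200,\beta\lambda/100]$.

Given a site $x_0$, we describe $g$ by the coordinates $(a,g(x_0))$. This change of coordinates preserves volume. A *box of level $\ell$* is the product of a dyadic subsquare of $A$ of side $\min\{1,\tau2^{-\ell}\}$ and a square of the grid $\tau\mathbb Z^2$.

> **Algorithm 1: Patch growing**
>
> **Input:** $w,A,\lambda,\beta$. **Output:** a list of maps in $G_A$.
>
> **Repeat** $\tilde O(1/\beta)$ times:
> 1. Draw $x_0\in X$ uniformly. Let $T_\ell$ be the patch of side $2^\ell$ containing it.
> 2. Take the boxes of level $0$ whose second factor comes within $2\lambda$ of the given discs covering the support of $w(x_0,\cdot)$.
> 3. **For** $\ell=0,\dots,L$:
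>    - estimate $E_{T_\ell}$ at the center of each box to within $\beta/10$;
>    - keep the boxes whose estimate has modulus at least $3\beta/10$;
>    - if $\ell<L$, split each kept box into at most four boxes of level $\ell+1$.
> 4. Output the centers of the remaining boxes.

**Theorem 4.1.** *Suppose that each $w(x,\cdot)$ vanishes outside a set of area at most $\Omega$ that is covered by $m$ discs of radius $\lambda$. Suppose that these discs can be computed from $x$ in time $\tilde O(m)$, and that $w$ can be evaluated in time $\tilde O(1)$. Then Algorithm 1 has the following properties.*

1. *It outputs $\tilde O(\Omega\lambda^{-2}(1+\lambda^{-2}))$ maps.*
2. *It runs in time $\tilde O(m(1+\lambda^{-2}))$.*
3. *For each $(\lambda,\beta)$-sensitive $g^*\in G_A$, with high probability some output $g$ satisfies $\|g-g^*\|\le\lambda$.*

**Proof.** Sampling a site of $T_\ell$ and a value of $Z$ gives an unbiased estimate of $E_{T_\ell}(g)$ in $[-1,1]$. By Hoeffding's inequality, $\tilde O(1)$ fresh samples per box make all estimates accurate with high probability. We abort if the bound (5) below is exceeded, which cannot happen while the estimates are accurate.

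Two maps in a box of level $\ell$ differ by at most $4\tau$ on $T_\ell$. Since $v(x,\cdot)$ is $2/\lambda$-Lipschitz, $E_{T_\ell}$ varies by at most $0.08\beta$ on the box.

*Statement 1.* On a kept box we have $|E_{T_\ell}|\ge\beta/10$ everywhere. The box has volume $\tau^2\min\{1,\tau^2/4^\ell\}$. By Lemma 3.2, the number of kept boxes at any level is at most
$$C\beta^{-6}\,\Omega\,\lambda^{-4}\,(1+\lambda^2\log_22N).\tag{5}$$

*Statement 2.* Step 2 creates $O(m\beta^{-2}(1+\tau^{-2}))$ boxes. For the later levels use (5), where we may assume $\Omega\le4m\lambda^2$.

*Statement 3.* Suppose $J_\lambda(g^*)-J_{2\lambda}(g^*)\ge\beta$; the other sign is symmetric. As $\ell$ decreases from $L$ to $0$, the values $E_{T_\ell}(g^*)$ form a martingale in $[-1,1]$ whose initial value is at least $\beta$. Stop it when it first falls below $\beta/2$. If $p$ is the probability that this never happens, optional stopping gives $\beta\le p+\beta/2$.

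So with probability at least $\beta/2$ we have $E_{T_\ell}(g^*)\ge\beta/2$ for all $\ell$. In that event step 2 creates a box containing $g^*$, and every box containing $g^*$ has estimate at least $(0.5-0.08-0.1)\beta>0.3\beta$. One such box survives to level $L$, and its center is within $4\tau\le\lambda$ of $g^*$. The repetitions amplify the success probability. ∎

### 4.2 A Short List That Represents All Similarities

A maximizer need not be sensitive. However, the objective is almost constant away from the sensitive maps, so it suffices to search around them.

**Theorem 4.2.** *Let $w^1,\dots,w^K:X\times\mathbb C\to[0,1]$ be $1$-Lipschitz in the second argument and computable in time $\tilde O(1)$, with objectives $J^1,\dots,J^K$. Suppose that, for each $x$, they vanish outside $m$ unit discs that can be computed in time $\tilde O(m)$. Let $A'\neq\emptyset$ be the intersection of $A$ with a closed annulus, possibly a circle.*

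*In time $\tilde O(m)$ one can compute a list $\mathcal L\subset G_{A'}$ with the following property. For each $g^*\in G_{A'}$, with high probability some $g\in\mathcal L$ satisfies*
$$|J^k(g)-J^k(g^*)|\le\varepsilon\qquad\text{for all }k=1,\dots,K.$$

**Proof.** Let $\lambda_j=2^j\varepsilon/8$, let $h$ be the least integer with $m/\lambda_h^2\le\varepsilon/8$, and put $\beta=\varepsilon/(8h)$. The Lipschitz and support assumptions give
$$|J^k-J^k_{\lambda_0}|\le\varepsilon/8,\qquad 0\le J^k_{\lambda_h}\le\varepsilon/8 .\tag{6}$$

Run Algorithm 1 for all $k$ and all $\lambda_j$ with $j<h$. This takes time $\tilde O(m)$. For each output $g''$ and each $i<h$, add to $\mathcal L$ an $(\varepsilon\lambda_i/2)$-net of the set
$$\{g\in G_{A'}:\|g-g''\|\le2\lambda_i\}.$$
A grid in the coordinates $(Na,b)$ yields such a net in $G_{A'}$ with $O(\varepsilon^{-4})$ elements.

We also add a map at which all objectives are at most $\varepsilon$, with high probability. To find one, take any map in $G_{A'}$ and translate it by $\lambda Z$ for a very large $\lambda$. The expected value of each objective is then at most $m/\lambda^2$, so Markov's inequality applies.

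Fix $g^*$. Call a map *$j$-sensitive* if it is $(\lambda_j,\beta)$-sensitive for some $w^k$. Let $i<h$ be the least index for which there exist $j\le i$ and a $j$-sensitive $g'\in G_A$ with $\|g'-g^*\|\le\lambda_i$.

If there is no such index, then $g^*$ is not $j$-sensitive for any $j<h$. Telescoping and (6) give $J^k(g^*)\le3\varepsilon/8$ for all $k$, so the additional map serves as $g$.

Otherwise, with high probability some output $g''$ is within $\lambda_j\le\lambda_i$ of $g'$. The list then contains a map $g$ with $\|g-g^*\|\le\varepsilon\lambda_i/2$. By minimality of $i$, neither $g$ nor $g^*$ is $j$-sensitive for any $j<i$. Telescoping gives $|J^k-J^k_{\lambda_i}|\le\varepsilon/4$ at both maps. By (4), their values of $J^k_{\lambda_i}$ differ by at most $\varepsilon/2$. The three errors add up to $\varepsilon$. ∎

**Corollary 4.3.** *Let $U$ be an $N\times N$ template image and $U'$ a target image with $m$ pixels, both with values in $[0,1]$. Pad $U'$ with zeros and interpolate it bilinearly. Let $\kappa:[0,1]^2\to[0,1]$ be a $\Lambda$-Lipschitz cost computable in constant time. With high probability, the function*
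$$g\mapsto N^{-2}\sum_x\kappa\big(U(x),U'(g(x))\big)$$
*can be minimized over the similarities with $a_-\le|a|\le a_+$, to additive error $\varepsilon$, in time $\tilde O(m(1+a_+^2))$.*

**Proof.** Take the positive and negative parts of $\kappa(U(x),U'(y))-\kappa(U(x),0)$ and divide them by $C(1+\Lambda)$. They satisfy the assumptions of Theorem 4.2 with $O(m)$ discs. Cover the annulus by $O(1+a_+^2)$ unit squares and apply the theorem to each with accuracy $c\varepsilon/(1+\Lambda)$. Estimate the cost of every listed map by sampling pixels, and return the best. ∎

For comparison, a search at pixel resolution over a constant range of scales has of the order of $mN^2$ poses to examine. The corollary needs no smoothness assumption on the pixel values.

## 5. Patch Growing for Point and Hypergraph Matching

Let $P$ be $B$-spread and $0<\sigma\le1$. A *reward* is a $\Lambda$-Lipschitz function $\phi:[0,1]^2\times\mathbb C\to[0,1]$, where $\Lambda\ge1$, such that $\phi(p,u)=0$ for $|u|\ge1$. We assume that it can be evaluated in time $\tilde O(1)$. It defines a linear assignment problem with value
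$$V_\phi(g)=\frac1{n_1}\max_\pi\sum_{p}\phi\Big(p,\frac{g^{-1}(\pi p)-p}{\sigma}\Big),$$
where $\pi$ ranges over partial matchings and $p$ over the domain of $\pi$.

We treat each octave of scales separately. After rescaling $Q$, we may then assume $1\le|a|\le2$.

### 5.1 Splitting the Assignment Problem into Cells

The next lemma uses the shifting technique of Hochbaum and Maass [12].

**Lemma 5.1.** *After preprocessing in time $\tilde O(n_2)$, the following can be done for any reward and any $g$ with $1\le|a|\le2$.*

1. *In time $\tilde O(1)$, estimate $V_\phi(g)$ to within $\varepsilon$ with high probability.*
2. *In time $\tilde O(n_1)$, find a partial matching whose value is at least $V_\phi(g)-\varepsilon$.*

**Proof.** Let $\eta=c\varepsilon/\Lambda$. Round all coordinates of $P$ and $Q$ down to multiples of $\eta\sigma$, and store the resulting positions with their multiplicities. Each reward changes by $O(\Lambda\eta)$.

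Tile the template plane by square *cells* of side
$$t=\max\{n_1^{-1/2},\ \sigma/\eta\}.$$
Consider the offsets $(3j\sigma,3j\sigma)$ of this tiling for $0\le j<\lfloor1/(3\eta)\rfloor$. A point is within $\sigma$ of a cell boundary for at most two offsets. Choose an offset for which only $O(\eta n_1)$ template points have this property, and discard those points.

If a remaining pair $(p,q)$ has positive reward, then $g^{-1}(q)$ lies in the cell of $p$. Different cells therefore compete for disjoint sets of target points, and the assignment problem splits over the cells.

The template is covered by $N\times N$ cells, where $N$ is the least power of two with $N\ge1/t+2$. Each cell contains at most $H=CBn_1/N^2$ template points. Let $W_x(g)\in[0,1]$ be the optimal total reward in the cell with center $x$, divided by $H$. For small $c$,
$$\Big|V_\phi(g)-\frac{CB}{N^2}\sum_xW_x(g)\Big|\le\varepsilon/10 .\tag{7}$$

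A cell contains $O(B+\eta^{-4})$ distinct template positions. Each of them has positive reward with $O(\eta^{-2})$ target positions, which can be looked up. So $W_x(g)$ is the value of a transportation problem with $\tilde O(1)$ nodes and integer capacities, and it can be computed in time $\tilde O(1)$.

Sampling cells proves the first statement. Solving all $N^2=O(n_1)$ problems and keeping the pairs of positive reward proves the second. ∎

### 5.2 Maximum Consensus at Every Noise Level

Let $G$ be the set of similarities with $0<a_-\le|a|\le a_+$. The rigid motions are the case $a_-=a_+=1$. Put
$$R=1+\log_2\frac{a_+}{a_-},\qquad \mathcal T(\sigma)=n_2\min\Big\{\frac{n_2}{n_1},\ 1+\frac1{n_1\sigma^2}\Big\}.$$

**Proposition 5.2.** *Let $P$ be $B$-spread with $n_1\ge B/\varepsilon$, and let $\phi_1,\dots,\phi_K$ be rewards. In time $\tilde O(R\,\mathcal T(\sigma))$ one can compute a list $\mathcal L\subset G$ with the following property. For each $g^*\in G$, with high probability some $g\in\mathcal L$ satisfies*
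$$V_{\phi_k}(g)\ge V_{\phi_k}(g^*)-\varepsilon\qquad\text{for all }k .$$

**Proof.** We work in one octave. Put
$$\varepsilon_1=\frac{c\,\varepsilon}{B\log_2 2n_2},\qquad \nu=\frac{C\,n_2}{\varepsilon_1n_1},\qquad \sigma'=\sigma\sqrt{n_1},$$
with $c$ small and $C$ large. We distinguish two cases.

**Case 1: $\sigma'>\nu^{-1/2}/8$.** We use the cells of Lemma 5.1. With $y=g(x)$ we have $g^{-1}(q)=x+(q-y)/a$, so $W_x$ is a function of $(a,y)$. It is $\Lambda/\sigma$-Lipschitz in $y$. Pairs of positive reward have $|q-y|\le2t$, so it is $2\Lambda t/\sigma$-Lipschitz in $a$.

Cover the admissible values of $a$ by $O(\alpha^{-2})$ squares of side $\alpha=c\varepsilon\sigma/(B\Lambda t)$. In each square fix an admissible $a_0$, and define $w(x,y)=W_x(a_0,y)$ for each reward. Replacing $W_x(g)$ by $w(x,g(x))$ adds at most $\varepsilon/10$ to the error in (7).

Now measure the template plane in units of $t$ and the target plane in units of $\alpha t$. After a translation, the cell centers form a site set. The linear coefficient ranges over a unit square, and $w(x,\cdot)$ is $1$-Lipschitz.

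In the old units, $w(x,y)>0$ forces $y$ to lie within $2\sigma$ of $q-a_0(p-x)$, for some target position $q$ and one of the $\tilde O(1)$ template positions $p$ in the cell. In the new units, this set is covered by $\tilde O(n_2)$ unit discs.

Apply Theorem 4.2 with accuracy $c\varepsilon/B$ to each square. This gives the required list in time
$$\tilde O(n_2\alpha^{-2})=\tilde O\big(n_2(1+1/\sigma'^2)\big).$$
Since $1/\sigma'^2<64\nu=\tilde O(n_2/n_1)$, this is $\tilde O(\mathcal T(\sigma))$.

**Case 2: $\sigma'\le\nu^{-1/2}/8$.** Here $\mathcal T(\sigma)=n_2^2/n_1$, so we may spend time $\tilde O(n_2\nu)$. Multiply both planes by $\sqrt{n_1}$. Then $P\subset[0,N)^2$ for a power of two $N\le2\sqrt{n_1}$, and every unit square contains at most $B$ template points.

If all values $V_{\phi_k}(g^*)$ are at most $\varepsilon$, any map serves. Otherwise more than $\varepsilon n_1$ template points $p$ have a partner $q\in Q$ with $|q-g^*(p)|\le2\sigma'$. We call these points *inliers*.

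It suffices to compute $\tilde O(n_2\nu)$ maps, one of which is within $\tilde O(\sigma')$ of $g^*$. Indeed, each $V_{\phi_k}$ is $O(\Lambda/\sigma')$-Lipschitz for the norm $\|\cdot\|$. We can therefore finish by placing a net of $\tilde O(1)$ admissible maps around each computed map.

If $\varepsilon_1N^2$ is below a large constant, then $n_1=\tilde O(1)$. There are more than $B$ inliers, so two of them are more than $1$ apart. In this situation it is enough to enumerate all maps defined by two correspondences. Assume from now on that $\varepsilon_1N^2$ is large.

*Decomposing the target.* We use the stopping rule of Calderón and Zygmund [3]. Call a dyadic square of side $\lambda$ in the target plane *dense* if it contains at least $\nu\lambda^2$ points of $Q$. The maximal dense squares have these properties:

- They are disjoint, cover $Q$, and have total area at most $n_2/\nu$.
- Their sides lie between $\nu^{-1/2}/2$ and $\sqrt{n_2/\nu}$, so there are $O(\log 2n_2)$ different sides.
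- One of side $\lambda$ contains fewer than $4\nu\lambda^2$ points, because its parent is not dense.

Let $Q_\lambda$ be the part of $Q$ in the maximal dense squares of side $\lambda$. Let $Y_\lambda$ be the union of these squares after enlarging each concentrically by the factor $3$.

Split $P$ into at most $B$ layers with at most one point per unit grid square. Complete each layer to a site set by dummy sites. For some layer $X$ and some $\lambda$, at least $\varepsilon_1N^2$ sites are inliers with a partner in $Q_\lambda$. We try all choices of $X$ and $\lambda$. Let $w(x,\cdot)$ be the indicator of $Y_\lambda$ at true sites and zero at dummy sites.

*The map $g^*$ is sensitive.* Since $2\sigma'\le\lambda/2$, each of these inliers has $w_{\lambda/2}(x,g^*(x))=1$. Hence $J_{\lambda/2}(g^*)\ge\varepsilon_1$.

For $\mu\ge1$, a disc of radius $\mu$ contains $O(\mu^2)$ points of $g^*(X)$, because $g^*$ has scale at least $1$. Therefore
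$$J_\mu(g^*)=O\big(\operatorname{area}(Y_\lambda)/N^2\big)=O\big(n_2/(\nu n_1)\big),$$
which is at most $\varepsilon_1/2$ by the choice of $\nu$.

It follows that $\lambda/2<1$. By telescoping, $g^*$ is $(\mu,\beta)$-sensitive for some power of two $\mu\in[\lambda/2,1/2]$, where $\beta=\varepsilon_1/(2\log_2(2/\lambda))$. We try all such $\mu$.

*Listing and refining.* The set $Y_\lambda$ has area at most $9n_2/\nu$ and is covered by $O(n_2)$ discs of radius $\mu$. Run Algorithm 1 on $O(1)$ unit squares covering $|a|\le2$. It takes time $\tilde O(n_2\mu^{-2})=\tilde O(n_2\nu)$ and outputs $\tilde O(n_2\nu^{-1}\mu^{-4})$ maps. With high probability, one of them is within $\mu$ of $g^*$.

For each output $g$, draw $\tilde O(1)$ random pairs of sites $p,p'$. For each pair, list the maps sending $p,p'$ to points of $Q_\lambda$ within $2\mu$ of $g(p)$ and $g(p')$, respectively. Each of the two discs contains $O(\nu\mu^2)$ points of $Q_\lambda$, which can be retrieved from a grid of mesh $\mu$. Since $\nu\mu^2\ge1/16$, the total time is
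$$\tilde O\big(n_2\nu^{-1}\mu^{-4}\cdot(\nu\mu^2)^2\big)=\tilde O(n_2\nu).$$

With probability at least $\varepsilon_1^2/2$, a random pair consists of two of the selected inliers at distance at least $c\sqrt{\varepsilon_1}N$. If $\|g-g^*\|\le\mu$, their partners lie in the two discs. The map defined by these partners differs from $g^*$ by at most $2\sigma'$ at $p$ and $p'$. It is therefore within $O(\sigma'/\sqrt{\varepsilon_1})=\tilde O(\sigma')$ of $g^*$, as required. ∎

**Theorem 5.3.** *Let $P$ be $B$-spread with $n_1\ge4B/\varepsilon$, let $Q$ be arbitrary, and let $0<\sigma\le1/2$. Let $\mathrm{OPT}$ be the largest size of a partial matching that is $\sigma$-aligned by a map in $G$. There is an algorithm that returns $g\in G$ and a partial matching $\pi$ with the following properties.*

1. *The matching $\pi$ is $(1+\varepsilon)\sigma$-aligned by $g$.*
2. *With high probability, $\pi$ has at least $\mathrm{OPT}-\varepsilon n_1$ pairs.*
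3. *The running time is $\tilde O(R\,\mathcal T(\sigma))$. It is $\tilde O(R\,n_2)$ if $n_2=O(n_1)$ or if $\sigma\ge n_1^{-1/2}$.*

**Proof.** Use the tolerance $(1+\varepsilon)\sigma$. Take the reward that equals $1$ for $|u|\le1/(1+\varepsilon)$ and decreases linearly to $0$ at $|u|=1$. Its Lipschitz constant is at most $2/\varepsilon$, and its optimal value over $G$ is at least $\mathrm{OPT}/n_1$.

Apply Proposition 5.2 and Lemma 5.1 with accuracy $\varepsilon/4$. Choose the listed map with the largest estimate and compute its matching. The total reward is at least $\mathrm{OPT}-\varepsilon n_1$. Delete the pairs whose reward is zero at the unrounded coordinates. The remaining pairs are aligned as claimed, and each has reward at most $1$. ∎

### 5.3 Maximizing the Third Order Score

On aligned matchings, the score is approximately a cubic polynomial in boundedly many linear statistics. Proposition 5.2 allows us to control all these statistics at once.

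Fix $B$ and $\varepsilon$. Take $\Gamma$ and $\rho$ from Lemma 3.1, and put $\sigma=2\Gamma\gamma^{-1/2}$. Choose $\rho'=\rho'(B,\varepsilon)>0$ such that, for large $n_1$, at most $\varepsilon n_1^3$ ordered template triples contain two points within distance $2\rho'$. Let $\chi(p_1,p_2,p_3)\in[0,1]$ be a Lipschitz cutoff that is $0$ if some distance is at most $\rho'$ and $1$ if all distances are at least $2\rho'$.

For triples $\mathbf p$ in $[0,1]^2$ and triples $\mathbf u$ in the unit disc, define
$$F(\mathbf p,\mathbf u)=\chi(\mathbf p)\exp\big(-\gamma\|f(\mathbf p+\sigma\mathbf u)-f(\mathbf p)\|^2\big),$$
with $F=0$ where $\chi=0$. Suppose $\sigma\le\rho'/4$. On the support of $\chi$ we then have
$$\sqrt\gamma\,\big(f(\mathbf p+\sigma\mathbf u)-f(\mathbf p)\big)=2\Gamma\int_0^1Df(\mathbf p+r\sigma\mathbf u)\,\mathbf u\,dr,$$
and all triples in the integral have distances at least $\rho'/2$. So $F$ has a Lipschitz constant that depends only on $B$ and $\varepsilon$, and not on $\gamma$.

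Take finitely many rewards $\phi_1,\dots,\phi_K$ whose sum is at most $1$ everywhere and equals $1$ for $|u|\le1/2$. Choose their supports so small that $F$ varies by at most $\varepsilon$ on any product of three of them. Tent functions on a fine grid, multiplied by a cutoff in $|u|$, will do. Then $K$ and $\Lambda$ depend only on $B$ and $\varepsilon$.

Let $F_{ijk}$ be a value of $F$ on the product of the supports of $\phi_i,\phi_j,\phi_k$. Define
$$z_k(\pi,g)=\frac1{n_1}\sum_p\phi_k\Big(p,\frac{g^{-1}(\pi p)-p}\sigma\Big),\qquad\Psi(z)=\sum_{i,j,k}F_{ijk}\,z_iz_jz_k .$$
Since $f$ is invariant under similarities,
$$\Psi(z(\pi,g))\le s(\pi)+\varepsilon\quad\text{for all }\pi,g,\tag{8}$$
$$\Psi(z(\pi,g))\ge s(\pi)-2\varepsilon\quad\text{if $\pi$ is $\sigma/2$-aligned by $g$.}\tag{9}$$
On the simplex $\{z\ge0:\|z\|_1\le1\}$, the polynomial $\Psi$ is coordinatewise nondecreasing and $3$-Lipschitz for $\|\cdot\|_1$.

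Let $\mathcal Z$ be an $\varepsilon$-net of this simplex for $\|\cdot\|_1$. Let $\Theta$ be an $\varepsilon$-net of $[0,1]^K$ for $\|\cdot\|_\infty$. For $\theta\in\Theta$, write $V_\theta$ for the value of the reward $\sum_k\theta_k\phi_k$, so that
$$V_\theta(g)=\max_\pi\langle\theta,z(\pi,g)\rangle .$$
Finally, let $d_-$ and $d_+$ be the smallest and largest distances in $Q$, and put $\Delta=d_+/d_-$.

> **Algorithm 2: Third order matching**
>
> **Input:** $P,Q,\gamma,B,\varepsilon$. **Output:** a matching in $M$.
> 1. Apply Proposition 5.2 to the rewards indexed by $\Theta$ and the scale range $[d_-/2,\ d_+/\rho]$, obtaining $\mathcal L$.
> 2. For all $g\in\mathcal L$ and $\theta\in\Theta$, compute an estimate $\hat V_\theta(g)$ with error at most $\varepsilon$.
> 3. Maximize $\Psi(z)$ over the pairs $(g,z)\in\mathcal L\times\mathcal Z$ such that $\langle\theta,z\rangle\le\hat V_\theta(g)+3\varepsilon$ for all $\theta\in\Theta$.
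> 4. For this $g$ and every $\theta\in\Theta$, compute the matching $\pi_\theta$ of Lemma 5.1, using the same rounding and the same cells for all $\theta$.
> 5. Find a probability distribution on $\Theta$ such that $\bar z=\mathbb E\,z(\pi_\theta,g)$ minimizes $\|(z-\bar z)_+\|_1$.
> 6. Independently in each cell, draw $\theta$ from this distribution and use $\pi_\theta$ there. Extend the result to a matching in $M$.

**Theorem 5.4.** *For all $B,\varepsilon$ there is a constant $C_{B,\varepsilon}$ such that the following holds. Let $P$ be $B$-spread, let $Q$ be arbitrary, let $n_1,\gamma\ge C_{B,\varepsilon}$, and put $s^*=\max_{\pi\in M}s(\pi)$.*

1. *With probability at least $2/3$, Algorithm 2 returns $\pi\in M$ with*
$$s(\pi)\ \ge\ \max\big\{(s^*)^{3/2},\ s^*-(1-\sqrt{s^*})^3\big\}-\varepsilon .$$
2. *Its running time is at most*
$$C_{B,\varepsilon}\ n_2\min\Big\{\frac{n_2}{n_1},\ 1+\frac\gamma{n_1}\Big\}\ \log^{C}(n_2\Delta).$$

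**Proof.** We prove the first statement with $O(\varepsilon)$ in place of $\varepsilon$. Dividing the accuracy parameter by a constant then gives it as stated. We may assume $\psi(s^*)>\varepsilon$.

*The pair chosen in step 3 has a large value.* Apply Lemma 3.1 to an optimal matching. It gives $\pi'$ with $s(\pi')\ge\psi(s^*)-\varepsilon$, which is $\sigma/2$-aligned by a map $g^*$ whose scale is in the range of step 1. Put $z^*=z(\pi',g^*)$, and choose $z'\in\mathcal Z$ within $\varepsilon$ of $z^*$. With high probability, some $g'\in\mathcal L$ satisfies, for all $\theta\in\Theta$,
$$\langle\theta,z'\rangle\le V_\theta(g^*)+\varepsilon\le V_\theta(g')+2\varepsilon\le\hat V_\theta(g')+3\varepsilon .$$
So $(g',z')$ is admissible in step 3. By (9), the chosen pair $(g,z)$ satisfies
$$\Psi(z)\ge\Psi(z^*)-3\varepsilon\ge\psi(s^*)-6\varepsilon .$$

*Its statistics are attained on average.* For $\theta\in\Theta$ we have
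$$\langle\theta,z-z(\pi_\theta,g)\rangle\le5\varepsilon .$$
Hence for every $\vartheta\in[0,1]^K$ there is $\theta\in\Theta$ with $\langle\vartheta,z-z(\pi_\theta,g)\rangle\le7\varepsilon$. By the minimax theorem, the distribution in step 5 satisfies
$$\|(z-\bar z)_+\|_1=\max_{\vartheta\in[0,1]^K}\langle\vartheta,z-\bar z\rangle\le7\varepsilon .$$

*Rounding loses little.* Different cells use disjoint sets of target points, so the choices in step 6 form a partial matching $\pi''$. A cell contains a fraction $O(Bt^2)$ of the template. Each coordinate of $z(\pi'',g)$ is a sum of independent contributions of the cells, with mean $\bar z_k$ and variance $O(Bt^2)$. Thus
$$\mathbb E\|z(\pi'',g)-\bar z\|_1=O(K\sqrt B\,t).$$
Recall that $t=\max\{n_1^{-1/2},\sigma/\eta\}$ and that $K,\eta,\Gamma$ depend only on $B$ and $\varepsilon$. For large $n_1$ and $\gamma$, this expectation is at most $\varepsilon/10$. With probability at least $0.9$, the deviation is then at most $\varepsilon$.

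By (8) and the monotonicity and Lipschitz property of $\Psi$,
$$s(\pi)\ge s(\pi'')\ge\Psi(z(\pi'',g))-\varepsilon\ge\Psi(z)-25\varepsilon\ge\psi(s^*)-31\varepsilon .$$
This proves the first statement.

For the second, $d_-$ and $d_+$ can be computed in time $O(n_2\log n_2)$. The scale range has $O(\log(2\Delta/\rho))$ octaves. The sizes of $\Theta$, of $\mathcal Z$ and of the linear program in step 5 depend only on $B$ and $\varepsilon$. The bound follows from Proposition 5.2 and Lemma 5.1 with $\sigma^2=4\Gamma^2/\gamma$. ∎

## 6. Conclusion and Outlook

For well-spread planar templates and linearly many outliers, unknown rotation and scale can be handled in near-linear time with a global guarantee. The outliers may be placed adversarially, and the noise level is arbitrary. For large templates and narrow kernels, the guarantee extends to the third order score with signed angles and holds against all matchings. The output can also serve as the starting point of tensor block coordinate ascent [19], whose monotonicity preserves the bound.

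Several questions remain open. The gap between $\psi(s^*)$ and $s^*$ comes from matchings that combine several unrelated similarities, and we do not know whether it can be closed in near-linear time. Our analysis does not cover templates concentrated near curves, nor affine maps, for which Lemma 3.2 no longer compensates for the growth in the number of candidates. Finally, the dependence on $1/\varepsilon$ is polynomial in Theorem 5.3 but much worse in Theorem 5.4, and it would have to be reduced for a practical implementation.
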